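# Degeneracy of Gaussian mixtures under gradient and Newton iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The singularities of the Gaussian mixture likelihood attract the EM algorithm at a very high speed. Biernacki and Chrétien suggested that gradient and Newton methods behave alike. We show that several basic versions of these methods do not. Gradients are taken in modified Cholesky coordinates, without constraint or penalty.

Two results are global and hold for every sample, every number of components and every start with nonzero residuals. In dimension one, exact gradient ascent with i.i.d. steps, having a bounded density on a compact subinterval of $(0,\infty)$, almost surely does not drive the likelihood to infinity. In any dimension, mini-batch gradient ascent with randomized steps satisfies an explicit bound on the time-averaged log-likelihood, however the variances are updated.

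For constant steps, the runs that converge to degeneracy, in a sense containing that of Biernacki and Chrétien, start from a null set. In dimension one, under a regularity assumption, slowly vanishing steps restore a domain of attraction, on which the variance decreases only like the step. Finally, the univariate Newton iteration in proportions, centers and variances cannot converge to a solution with positive proportions and a single component collapsed on an untied observation.

**Keywords**

Degeneracy, Gaussian mixtures, gradient ascent, stochastic gradient, Newton's method, domain of attraction.

## 1 Introduction

Gaussian mixtures are traditionally fitted with the EM algorithm (Dempster et al. 1977, McLachlan and Peel 2000). For large or streaming samples, gradient methods have become an alternative (Hosseini and Sra 2020, Gepperth and Pfülb 2021). Given $x_1,\dots,x_n\in\mathbb R^d$, all these algorithms seek to increase the log-likelihood

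$$\ell(\theta)=\sum_{i=1}^n\log\sum_{k=1}^K p_k\,\phi(x_i|\mu_k,\Sigma_k),\tag{1}$$

where $\phi$ is the normal density. For $K\ge2$ this function is unbounded, because a component may collapse on an observation (Kiefer and Wolfowitz 1956, Day 1969).

Biernacki and Chrétien (2003) proved for $d=1$ that such degenerate solutions have a domain of attraction under EM, and that the collapse is extremely fast. It is therefore enough to wait for a numerical overflow and restart. Ingrassia and Rocci (2011) studied the multivariate case. In their conclusion, Biernacki and Chrétien suggested that the same behavior extends to gradient and Newton methods, and left this as a problem. To our knowledge it has remained open.

We obtain five results on this problem.

1. In any dimension, a stochastic gradient with randomized steps of size at least of order $h$ keeps the log-density at each observation below $\frac d2\log(1/h)+C$ in the long-run average. The constant $C$ does not depend on the observed values (Theorem 1).
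2. For $d=1$, the exact gradient with i.i.d. steps of bounded density on an interval $[\eta_-,\eta_+]\subset(0,\infty)$ almost surely does not drive $\ell$ to $+\infty$ (Theorem 2).
3. In any dimension, with a constant step and with or without mini-batches, convergence to degeneracy as defined in Section 2.4 occurs only from a null set of starts (Theorem 3).
4. For $d=1$, if the other components have a regular local maximum to settle in, slowly vanishing steps do produce degeneracy from an open set. The variance is then of the order of the step (Theorem 4).
5. For $d=1$, Newton's iteration in the usual parameters cannot converge to a solution with positive proportions and exactly one component collapsed on an untied observation (Theorem 5).

Theorems 1 and 2 are the main results. They require nonzero initial residuals, but nothing about the subsequent run. In particular, components may share an observation, jump between observations, or collapse in turn.

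Section 2 contains the statements and proofs. Section 3 discusses the consequences for restarts, related work, and the remaining questions. Three lemmas are proved in the Appendix.

## 2 Gradient and Newton methods near degeneracy

### 2.1 A first calculation

Let $d=1$, and suppose that one component accounts for the observation $x_i$ and for no other. Put $u=\mu-x_i$. A gradient step of length $\eta$ in $(\mu,\log\sigma)$ gives

$$u^+=\Big(1-\frac{\eta}{\sigma^2}\Big)u,\qquad \log\sigma^+=\log\sigma+\eta\Big(\frac{u^2}{\sigma^2}-1\Big).$$

The variance decreases only if $|u|<\sigma$, but $|u|$ increases once $\sigma^2<\eta/2$. EM avoids this conflict because its effective step for the center is proportional to $\sigma^2$ (Xu and Jordan 1996).

This calculation is not a proof. The other observations may cancel the pull of $x_i$, and the other components may take over $x_i$ for a while. To deal with both effects, we treat $\log(1/|u|)$ as a resource. A high likelihood spends it quickly, while random steps can renew it only at a bounded average rate.

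### 2.2 Notations

We write each Gaussian as a product of $d$ regressions, which is the modified Cholesky parametrization (Pourahmadi 1999). Let $w_{ij}=(1,x_{i1},\dots,x_{i,j-1})$. Component $k$ has coefficients $\beta_{kj}\in\mathbb R^j$ and scales $\sigma_{kj}=e^{s_{kj}}$ for $1\le j\le d$. Its proportion is $p_k=e^{a_k}/\sum_{k'}e^{a_{k'}}$. Set

$$r_{ikj}=x_{ij}-\beta_{kj}\cdot w_{ij},\qquad f_{ik}=p_k\prod_{j=1}^d\frac{\exp(-r_{ikj}^2/2\sigma_{kj}^2)}{\sqrt{2\pi}\,\sigma_{kj}},$$

and let $f_i=\sum_kf_{ik}$ and $\tau_{ik}=f_{ik}/f_i$. The parameter $\theta=(a,\beta,s)$ is unconstrained and describes all nonsingular Gaussian mixtures with positive proportions. When $d=1$ we drop the index $j$, and $\beta_k$ is the center $\mu_k$. We shall use the elementary bound

$$f_{ik}\le\prod_j\min\big(1/\sigma_{kj},\,1/|r_{ikj}|\big).\tag{2}$$

A gradient method with weights $\omega_{ti}\ge0$ is the iteration

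$$\theta_{t+1}=\theta_t+\sum_i\omega_{ti}\nabla\log f_i(\theta_t).\tag{3}$$

The exact gradient with steps $\eta_t$ corresponds to $\omega_{ti}=\eta_t$. With a superscript $+$ for the next iterate, (3) gives

$$\beta_{kj}^+=\beta_{kj}+\sum_i\omega_{ti}\,\tau_{ik}\,\frac{r_{ikj}}{\sigma_{kj}^2}\,w_{ij},\tag{4}$$

$$s_{kj}^+=s_{kj}+\sum_i\omega_{ti}\,\tau_{ik}\Big(\frac{r_{ikj}^2}{\sigma_{kj}^2}-1\Big).\tag{5}$$

The sample is fixed, and probabilities refer to the algorithm. We write $\log^+=\max(\log,0)$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

### 2.3 Global bounds for random steps

#### 2.3.1 Stochastic gradient

Let $\omega_{ti}=\eta_t\gamma_t\xi_{ti}$. Here $\eta_t>0$ is the nominal step, $\gamma_t$ randomizes its length, and $\xi_t$ selects or weights the observations. The sequences $\theta_t$ and $\eta_t$ are adapted to a filtration $(\mathcal F_t)$, with $\theta_0$ and $\eta_0$ fixed. The variables $\gamma_t$ and $\xi_t$ are $\mathcal F_{t+1}$-measurable, and $\gamma_t$, $\xi_t$, $\mathcal F_t$ are mutually independent. We make two assumptions.

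**(A1)** $\gamma_t$ takes values in $[0,2]$ and has a density bounded by $M$.

**(A2)** For some $\kappa,\rho\in(0,1]$ and all $v\in\mathbb R^n$, we have $P(|v\cdot\xi_t|\ge\kappa\max_i|v_i|)\ge\rho$.

Assumption (A2) holds in the following cases.

- Each observation is kept independently with probability $q\in(0,1)$. Then $\kappa=1/2$ and $\rho=\min(q,1-q)$.
- All observations are used, with independent equiprobable weights $1\pm\delta$, where $0<\delta\le1$. Then $\kappa=\delta$ and $\rho=1/2$.
- The mini-batch is uniform among the nonempty subsets of a fixed size less than $n$.

For the first two, condition on all the weights except one with largest $|v_i|$. For the third, the indicators of the batches span $\mathbb R^n$, so the maximum of $|v\cdot\xi|$ over them is a norm in $v$.

The first theorem uses only the update of $\beta$.

**Theorem 1** *Assume (A1) and (A2). Let $\beta$ follow (4), and let the proportions and scales be updated by any adapted rule that keeps them positive. Suppose that no residual vanishes at $\theta_0$. Put $h_t=\min_{t'\le t}\eta_{t'}$ and*

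$$X_{it}=\log^+\big(h_t^{d/2}f_i(\theta_t)\big),\qquad C_*=(d+1)\log\frac K\kappa+\frac{Kd\,(1+\log 8M)}{\rho}.$$

*Then, for every $i$ and every $T\ge1$,*

$$\frac1T\sum_{t<T}EX_{it}\le C_*+\frac1{\rho T}\sum_{k,j}\log^+\frac{\sqrt{h_0}}{|r_{ikj}(\theta_0)|}.\tag{6}$$

*Moreover, with probability one, $\limsup_T T^{-1}\sum_{t<T}\min(X_{it},B)\le C_*$ for every $B>0$, and*

$$\liminf_{t\to\infty}\Big[\ell(\theta_t)-\frac{nd}2\log\frac1{h_t}\Big]\le nC_*.\tag{7}$$

*In particular, if the $\eta_t$ are bounded away from zero, then $P(\ell(\theta_t)\to+\infty)=0$.*

**Proof** Fix $(i,k,j)$, and write $r_t,\sigma_t,\tau_t$ for $r_{ikj},\sigma_{kj},\tau_{ik}$ at time $t$. By (4),

$$r_{t+1}=r_t-\gamma_tU_t,\qquad U_t=\eta_t\sum_l\xi_{tl}v_l,\qquad v_l=\frac{\tau_{lk}r_{lkj}}{\sigma_t^2}\,w_{lj}\cdot w_{ij}.$$

Since $|w_{ij}|\ge1$, we have $|v_i|\ge\tau_t|r_t|/\sigma_t^2$. By (A2), the event

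$$E_t=\{|U_t|\ge\kappa\tau_th_t|r_t|/\sigma_t^2\}$$

has conditional probability at least $\rho$ given $\mathcal F_t$. By (A1), almost surely no $r_t$ is zero. Define

$$Y_t=\log^+\frac{\sqrt{h_t}}{|r_t|},\qquad G_t=\min\Big(Y_t,\ \log^+\frac{\kappa\tau_th_t}{\sigma_t^2}\Big),\qquad Z_t=\log^+\frac{\max(|r_t|,|U_t|)}{|r_{t+1}|}.$$

As $h_{t+1}\le h_t$,

$$Y_{t+1}\le Z_t+\log^+\frac{\sqrt{h_t}}{\max(|r_t|,|U_t|)}\le Z_t+Y_t-1_{E_t}G_t.$$

Summing, and using $Y_T\ge0$, we obtain

$$\sum_{t<T}1_{E_t}G_t\le Y_0+\sum_{t<T}Z_t.\tag{8}$$

Lemma 1 applies to $Z_t$ conditionally on $\mathcal F_t$ and $\xi_t$, and $G_t$ is $\mathcal F_t$-measurable. Taking expectations gives

$$\rho\sum_{t<T}EG_t\le Y_0+T(1+\log8M).\tag{9}$$

The sums $\sum_{t<T}(1_{E_t}-P(E_t|\mathcal F_t))\min(G_t,B)$ form a martingale with bounded increments, so they are almost surely $o(T)$. With (8) and Lemma 1, this gives almost surely

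$$\limsup_T\frac1T\sum_{t<T}\min(G_t,B)\le\frac{1+\log8M}\rho.\tag{10}$$

Now write $G_t^{kj}$ to show the dependence on $(k,j)$. At each time some $k$ has $\tau_{ik}\ge1/K$, so that $f_i\le Kf_{ik}$. For this $k$ and each $j$,

$$\log\min\Big(\frac{\sqrt{h_t}}{\sigma_{kj}},\frac{\sqrt{h_t}}{|r_{ikj}|}\Big)\le G_t^{kj}+\log\frac K\kappa.$$

By (2), $X_{it}\le(d+1)\log(K/\kappa)+\sum_{k,j}G_t^{kj}$. The two bounds on averages now follow from (9) and (10).

Finally, the bracket in (7) is at most $\sum_iX_{it}$. The time average of $\min(\sum_iX_{it},B)$ has upper limit at most $nC_*$. Taking $B>nC_*$ proves (7). ∎

#### 2.3.2 Exact gradient

The exact gradient does not satisfy (A2) when $n\ge2$, and the pull of one observation can be cancelled by the others. In the univariate case, we show that this cannot happen often enough to sustain a high likelihood.

**Theorem 2** *Let $d=1$ and $\theta_{t+1}=\theta_t+\eta_t\nabla\ell(\theta_t)$, where the $\eta_t$ are i.i.d. with a bounded density on an interval $[\eta_-,\eta_+]\subset(0,\infty)$. There is a constant $B$, depending only on the sample, on $K$ and on the law of the steps, with the following property. For every $\theta_0$ with no center equal to an observation,*

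$$\liminf_{t\to\infty}\ell(\theta_t)\le B\quad\text{with probability one.}$$

**Proof** All constants below depend only on the sample, $K$ and the law of the steps.

*Step 1: a linear budget.* Put $h=\eta_+/2$ and $g_k=\sum_l\tau_{lk}r_{lk}/\sigma_k^2$, so that $r_{ik}^+=r_{ik}-\eta_tg_k$. For each pair $(i,k)$, define at time $t$

$$y_t^{ik}=\log^+\frac1{|r_{ik}|},\qquad Z_t^{ik}=\log^+\frac{\max(|r_{ik}|,h|g_k|)}{|r_{ik}^+|}.$$

These are almost surely finite, and

$$y_{t+1}^{ik}\le Z_t^{ik}+\log^+\frac1{\max(|r_{ik}|,h|g_k|)}\le Z_t^{ik}+y_t^{ik}.\tag{11}$$

Since $y^{ik}\ge0$, its total variation up to time $T$ is at most $y_0^{ik}+2\sum_{t<T}Z_t^{ik}$. Define the *cost* of time $t$ as

$$W_t=1+\sum_{i,k}\big(Z_t^{ik}+|y_{t+1}^{ik}-y_t^{ik}|\big).$$

Lemma 1, with $\gamma=\eta_t/h$, shows that almost surely, for all large $T$,

$$\sum_{t<T}W_t\le C_0T,\qquad\max_{i,k}\max_{t\le T}y_t^{ik}\le C_0T.\tag{12}$$

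The rest of the argument is deterministic. If $\ell(\theta_t)<0$ infinitely often, there is nothing to prove. We therefore assume that $\ell(\theta_t)\ge0$ for $t\ge T_0$, and consider only such times.

*Step 2: distant observations.* Put $m_k=-\log\sigma_k$ and $\Phi=\max_{i,k}\log f_{ik}$. Let $\Delta\in(0,1]$ be a lower bound for the distances between distinct observed values, and let $b=\Delta^2/(16n)$.

Since $\ell\ge0$, every $f_l$ is at least $(Ke^\Phi)^{1-n}$. If $|r_{ik}|\le\Delta/2$ and $x_l\ne x_i$, it follows that

$$\tau_{lk}\le K^{n-1}\exp\big((n-1)\Phi+m_k-2nb\,e^{2m_k}\big).$$

Hence, whenever $m_k$ is large enough, $|r_{ik}|\le\Delta/2$ and $\Phi\le b\,e^{2m_k}$, we have

$$\sum_{l:\,x_l\ne x_i}\tau_{lk}\frac{|r_{lk}|+r_{lk}^2}{\sigma_k^2}\le\exp(-b\,e^{2m_k}).\tag{13}$$

*Step 3: two kinds of high times.* At each time, choose a pair $(i,k)$ attaining $\Phi$, and call it the *top pair*. It satisfies $\tau_{ik}\ge1/K$. By (2), it also satisfies $m_k\ge\Phi$ and $y^{ik}\ge\Phi$.

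Let $A$ be a large integer. A time with $\Phi_t\ge A$ is called *fine* if its top pair satisfies $y^{ik}\ge b\,e^{2m_k}$, and *coarse* otherwise. In both cases (13) applies to the top pair.

At a coarse time, $|r_{ik}|>\exp(-b\,e^{2m_k})$. Therefore

$$h|g_k|\ge h\,|r_{ik}|\,(e^{2m_k}/K-1)\ge e^{\Phi_t}|r_{ik}|.$$

By (11), $y_{t+1}^{ik}\le Z_t^{ik}+y_t^{ik}-\Phi_t$. Thus

$$W_t\ge\Phi_t\quad\text{at every coarse time.}\tag{14}$$

*Step 4: fine times are rare.* The *level* of a fine time is the integer part $L\ge A$ of $m_k$, where $(i,k)$ is its top pair. Let $N_L$ be the number of fine times of level $L$ in $[T_0,T)$. Put

$$D_L=\frac{b\,e^{2(L-1)}}{1+n\eta_+},$$

which exceeds $L+1$ when $A$ is large.

Let $t_0$ be a fine time of level $L$, with top pair $(i,k)$. Let $t_1$ be the first $t>t_0$ such that

$$\sum_{t_0\le t'<t}W_{t'}\ge D_L\quad\text{or}\quad\Phi_t\ge D_L.$$

For $t_0\le t<t_1$ we have $t-t_0<D_L$ and $\Phi_t<D_L$. By (5), $m_k$ increases by at most $n\eta_+$ per step. So, on this interval,

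$$y_t^{ik}\ge b\,e^{2L}-D_L,\qquad m_k\le L+1+n\eta_+D_L.$$

For large $A$, these inequalities imply $|r_{ik}|\le\Delta/2$ and $r_{ik}^2\le\sigma_k^2/2$. As long as $m_k\ge L-1$, we also have $\Phi_t<b\,e^{2m_k}$. Then (5) and (13) give

$$m_k^+\ge m_k+\frac{\eta_-}2\tau_{ik}-\eta_+\exp(-b\,e^{2(L-1)}).$$

Over the whole interval, the subtracted terms add up to less than one. By induction, $m_k\ge L-1$ throughout. Each time that $(i,k)$ is the top pair, the middle term is at least $\eta_-/(2K)$. Hence $[t_0,t_1)$ contains at most $1+4K/\eta_-$ fine times of level $L$ with top pair $(i,k)$.

Cover all such times in $[T_0,T)$ by disjoint intervals of this form, each starting at the first time not yet covered. Every interval except possibly the last has $t_1<T$, and falls under one of three cases:

- its total cost is at least $D_L$;
- $t_1$ is coarse and $W_{t_1}\ge D_L$, by (14);
- $t_1$ is fine, with level greater than $D_L-1$.

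By (12), the number of intervals is at most $1+2C_0T/D_L+\sum_{L'>D_L-1}N_{L'}$. If $N_L>0$, then (12) also gives $b\,e^{2L}\le C_0T$, so the term $1$ can be absorbed in the second term. Summing over the pairs, we get

$$N_L\le C_1Te^{-2L}+C_1\sum_{L'>D_L-1}N_{L'},$$

where $C_1$ does not depend on $A$, $L$ or $T$.

Take $A$ so large that $2C_1\sum_{L'>D_L-1}e^{-2L'}\le e^{-2L}$ for all $L\ge A$. Only finitely many $N_L$ are nonzero, so downward induction gives

$$N_L\le2C_1Te^{-2L}\qquad(L\ge A).\tag{15}$$

*Step 5: conclusion.* By (12), (14) and (15), the number of times in $[T_0,T)$ with $\Phi_t\ge A$ is at most

$$T\Big(\frac{C_0}A+2C_1\sum_{L\ge A}e^{-2L}\Big).$$

This is less than $T/2$ for large $A$. Hence $\Phi_t<A$ infinitely often, and the theorem holds with $B=n(A+\log K)$. ∎

### 2.4 Absence of a domain of attraction

We now remove the randomization of the steps. Say that a run *converges to degeneracy* if, for some component $k$:

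(i) all $\beta_{kj}$ and $\sigma_{kj}$ have finite limits, and $J=\{j:\sigma_{kj}\to0\}$ is nonempty;

(ii) there is a nonempty set $I$ such that, for each $j\in J$, the limit of $r_{ikj}$ is zero exactly when $i\in I$;

(iii) $\liminf\tau_{ik}>0$ for $i\in I$, and $\liminf f_l>0$ for $l\notin I$.

The other components need not converge or stay bounded. For $d=1$, the conditions hold whenever $f_{ik}\to\infty$ while the total density of the other components stays bounded at $x_i$ and away from zero at the other observations. This is the situation studied by Biernacki and Chrétien. Several components may also collapse on the same observation, provided that one of them keeps a share of it bounded away from zero.

**Theorem 3** *Let $d\ge1$. Let the weights $\omega_{ti}\in\{0\}\cup[\eta_-,\eta_+]$ be deterministic, with $0<\eta_-\le\eta_+<\infty$ and $\liminf_TT^{-1}\sum_{t<T}\omega_{ti}>0$ for each $i$. Then the starts from which (3) converges to degeneracy form a set of Lebesgue measure zero.*

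This covers the exact gradient with any constant step. By Fubini's theorem, it also covers constant-step stochastic gradient with uniform i.i.d. batches or random reshuffling: from almost every start, convergence to degeneracy has probability zero.

**Proof** First, we bound the speed of a run that converges to degeneracy. Let $\sigma_*=\min_j\sigma_{kj}$. By (i)–(iii), for $l\notin I$ and large $t$,

$$\tau_{lk}\le C\sigma_*^{-d}\exp(-c/\sigma_*^2).\tag{16}$$

Fix $j\in J$. Let $\Pi$ be the orthogonal projection on the nonzero space $V=\operatorname{span}\{w_{ij}:i\in I\}$, and put $e_t=\Pi(\beta_{kj}-\lim\beta_{kj})$. This is the unique vector of $V$ with $w_{ij}\cdot e_t=-r_{ikj}$ for $i\in I$. It is therefore an affine function of $\theta_t$ that depends only on $k,j,I$. Equation (4) gives

$$e_{t+1}=(\mathrm{Id}-A_t)e_t+R_t,\tag{17}$$

where

$$A_t=\sigma_{kj}^{-2}\sum_{i\in I}\omega_{ti}\tau_{ik}w_{ij}w_{ij}^\top,\qquad R_t=\sigma_{kj}^{-2}\sum_{l\notin I}\omega_{tl}\tau_{lk}r_{lkj}\Pi w_{lj}.$$

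We have $e_t\to0$, and $R_t\to0$ by (16). So $A_te_t\to0$, and hence $e_t^\top A_te_t\to0$. Equation (5) becomes

$$s_{kj}^+-s_{kj}=-\sum_{i\in I}\omega_{ti}\tau_{ik}+o(1).$$

Thus $\sigma_{kj}$ decreases exponentially. With (16), this gives an integer $N\ge|\theta_0|$ such that, for $t\ge N$,

$$\sigma_{kj}\le e^{-t/N},\qquad\tau_{ik}\ge\frac1N\ \ (i\in I),\qquad\tau_{lk}\le\exp(-e^{t/N})\ \ (l\notin I).\tag{18}$$

There are countably many choices of $(k,j,I,N)$. It suffices to prove that the set $S$ of starts associated with one choice is null.

Second, we compare two runs $\theta_t$ and $\theta_t'$ started in $S$. Call a sequence *negligible* if it is bounded by $C\exp(-e^{ct})$, with constants uniform over $S$. This property is preserved by tail sums and by multiplication by $e^{Ct^3}$.

Up to positive constant factors, $\sigma_{kj}^2A_t$ is bounded above and below by one of the finitely many matrices $\sum_{i\in I'}w_{ij}w_{ij}^\top$, $I'\subset I$. So, for $t$ large uniformly on $S$, each eigenvalue of $A_t$ is either zero or at least two. Consequently,

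$$|(\mathrm{Id}-A_t)v|\ge|v|\quad\text{for all }v.\tag{19}$$

By (18) and Lemma 2, $R_t$ is negligible. From (17), (19) and $e_t\to0$, we get $|e_t|\le\sum_{t'\ge t}|R_{t'}|$. Hence $e_t$ is negligible too.

Subtract the equations (17) of the two runs:

$$e_{t+1}-e'_{t+1}=(\mathrm{Id}-A_t)(e_t-e_t')+(A_t'-A_t)e_t'+(R_t-R_t').$$

Lemma 2 gives $|A_t-A_t'|\le e^{Ct^2}|\theta_t-\theta_t'|$. To bound $R_t-R_t'$, use Lemma 2, (18), and the inequality $|\tau-\tau'|\le\max(\tau,\tau')\,|\log\tau-\log\tau'|$. We obtain a negligible sequence $\epsilon_t$ such that

$$|e_t-e_t'|\le|e_{t+1}-e_{t+1}'|+\epsilon_t|\theta_t-\theta_t'|.$$

Lemma 2 also gives $|\theta_t-\theta_t'|\le e^{Ct^3}|\theta_T-\theta_T'|$ for $t\ge T\ge1$. Since $e_t$ and $e_t'$ both tend to zero,

$$|e_T-e_T'|\le\Big(\sum_{t\ge T}\epsilon_te^{Ct^3}\Big)|\theta_T-\theta_T'|\le\tfrac12|\theta_T-\theta_T'|$$

for one sufficiently large $T$, valid for all pairs of starts in $S$.

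The vector $e_T-e_T'$ is the orthogonal projection of $\theta_T-\theta_T'$ on a fixed nonzero subspace. So the image of $S$ at time $T$ is a Lipschitz graph over a subset of the orthogonal complement, and has measure zero. By Lemma 3, $S$ has measure zero. ∎

### 2.5 Speed towards degeneracy with vanishing steps

In this section and the next, $d=1$, $K\ge2$, and $x_1$ differs from the other observations. Put $u=\mu_1-x_1$ and $\sigma=\sigma_1$. Let $\psi$ collect the proportions and the parameters of the other components, and let $\tilde f_l=\sum_{k\ge2}f_{lk}$. Then

$$\ell=\Lambda(\psi)+\log\big(e^H+q(\psi)\big)+R,\tag{20}$$

where

$$H=-\log\sigma-\frac{u^2}{2\sigma^2},\qquad q=\frac{\sqrt{2\pi}\,\tilde f_1}{p_1},\qquad\Lambda=\log\frac{p_1}{\sqrt{2\pi}}+\sum_{l\ge2}\log\tilde f_l,$$

and $R=\sum_{l\ge2}\log(1+f_{l1}/\tilde f_l)$. When $u$ and $\sigma$ are small and $\psi$ stays in a compact set, $R$ and its first two derivatives are $O(e^{-c/\sigma^2})$. We write $\tau=\tau_{11}=e^H/(e^H+q)$.

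The next theorem shows that the lower bound on the steps cannot simply be dropped.

**Theorem 4** *Assume that the $(K-1)$-component log-likelihood of $x_2,\dots,x_n$ has a local maximum with negative definite Hessian in its free parameters. For $K=2$, this holds unless these observations are all equal. Let $0\le\nu<2$. There are $\delta,C>0$ with the following property. If the deterministic steps satisfy*

$$0<\eta_t\le\delta,\qquad\Big|\frac1{\eta_{t+1}}-\frac1{\eta_t}-\nu\Big|\le\delta\qquad(t\ge0),$$

*then, from a nonempty open set of starts, exact gradient ascent satisfies for all $t$*

$$\Big|\frac{\sigma^2}{\eta_t}-\frac12\Big|\le C\sqrt{\eta_t},\qquad|u|\le C\sigma,\qquad\Big|\ell(\theta_t)-\frac12\log\frac1{\eta_t}\Big|\le C.$$

For $t_0$ large, the theorem applies to $\eta_t=c\,(t+t_0)^{-\alpha}$ when $0<\alpha<1$, and when $\alpha=1$ and $c>1/2$. The run then degenerates, but the log-likelihood grows only like $\frac\alpha2\log t$. The theorem also applies to small constant steps.

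**Proof** A common shift of the $a_k$ has no effect, and the iteration preserves their sum. We may thus suppose $\sum_ka_k=0$. Up to a constant, $\Lambda$ is $\log p_1+(n-1)\log(1-p_1)$ plus the $(K-1)$-component log-likelihood with proportions $p_k/(1-p_1)$. So $\Lambda$ has a local maximum $\psi_*$ with negative definite Hessian.

At time $t$, put

$$\varepsilon=\sqrt{\eta_t},\qquad z=\frac{|u|}\sigma,\qquad\frac{\eta_t}{\sigma^2}=2+\varepsilon y,\qquad\nu_t=\frac1{\eta_{t+1}}-\frac1{\eta_t}.$$

The following expansions are uniform for $(z,y,\psi,\nu_t)$ in compact sets with $z>0$. We have

$$\tau=1-\varepsilon\,q\,e^{z^2/2}/\sqrt2+O(\varepsilon^2),\qquad\eta_{t+1}/\eta_t=(1+\nu_t\varepsilon^2)^{-1}.$$

Up to exponentially small errors, (20) gives

$$u^+=u\big(1-(2+\varepsilon y)\tau\big),\qquad\sigma^+=\sigma\exp\big(\varepsilon^2\tau(z^2-1)\big).$$

Therefore

$$\begin{aligned}
z^+&=z+\varepsilon z\big(y-\sqrt2\,q(\psi)e^{z^2/2}\big)+O(\varepsilon^2),\\
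y^+&=y+\varepsilon\,(4-2\nu_t-4z^2)+O(\varepsilon^2),\\
\psi^+&=\psi+\varepsilon^2\nabla\Lambda(\psi)+O(\varepsilon^3).
\end{aligned}$$

For $\psi=\psi_*$ and $\nu_t=\nu$, the vector field in the first two lines vanishes at

$$z_*=\sqrt{1-\nu/2},\qquad y_*=\sqrt2\,q(\psi_*)e^{z_*^2/2}>0.$$

Its Jacobian there is

$$Q=\begin{pmatrix}-z_*^2y_*&z_*\\-8z_*&0\end{pmatrix},$$

which has negative trace and positive determinant. Hence $Q^\top P+PQ=-\mathrm{Id}$ for some positive definite $P$. Let $\|v\|^2=v^\top Pv$.

Put $v=(z-z_*,y-y_*)$ and $\zeta=\psi-\psi_*$. On a fixed small neighborhood of $(v,\zeta)=0$, and for small $\delta$, the expansions give

$$\|v^+\|\le(1-c\varepsilon)\|v\|+C\varepsilon(|\zeta|+\delta+\varepsilon),\qquad|\zeta^+|\le(1-c\varepsilon^2)|\zeta|+C\varepsilon^3.$$

Choose small $\rho_1$, then $\rho_2$, then $\delta$, so that $C(\rho_2+\delta+\sqrt\delta)\le c\rho_1$ and $C\sqrt\delta\le c\rho_2$. The set $\{\|v\|\le\rho_1,\ |\zeta|\le\rho_2\}$ is then invariant. At time zero, its interior defines a nonempty open set of starts. The three estimates follow from the boundedness of $(z,y,\psi)$ and from (20). ∎

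### 2.6 Newton's method

Here we use the parameters of Biernacki and Chrétien: $K-1$ proportions, the centers and the variances. We show that a Newton sequence approaching degeneracy would have to increase the vanishing variance.

**Theorem 5** *Let $(\theta_t)$ be a sequence in the parameter space such that, in these parameters,*

$$\nabla^2\ell(\theta_t)\,(\theta_{t+1}-\theta_t)=-\alpha_t\nabla\ell(\theta_t),\qquad\inf_t\alpha_t>0.$$

*Then $\theta_t$ does not converge to a point at which $\mu_1=x_1$, $\sigma_1^2=0$, and all proportions and all other variances are positive.*

**Proof** Suppose that it does. Put $v=\sigma^2$ and $z=u/\sigma$. Split $(\theta_{t+1}-\theta_t)/\alpha_t$ into its $(u,v)$-part $\delta_0$ and its $\psi$-part $\delta_1$. Both tend to zero. In the variables $(u,v)$,

$$\nabla H=\Big(-\frac uv,\ \frac{u^2-v}{2v^2}\Big),\qquad\nabla^2H=\begin{pmatrix}-1/v&u/v^2\\u/v^2&1/(2v^2)-u^2/v^3\end{pmatrix}.$$

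The determinant is $-1/(2v^3)$, so $(\nabla^2H)^{-1}$ stays bounded. The vector $N=(u^3/v,\ v+u^2)$ satisfies

$$\nabla^2H\,N=-\nabla H,\qquad\nabla H\cdot N=-\frac{1+z^4}2.$$

Divide the $(u,v)$-rows of the Newton equation by $\tau$. Since $1/\tau\le Ce^{u^2/2v}$ and $u\to0$, the terms coming from $R$ in (20) remain exponentially small. We obtain

$$\nabla^2H\,\delta_0=-\chi\nabla H+O(e^{-c/v}),\qquad\chi=1+(1-\tau)\big(\nabla H\cdot\delta_0-\nabla\log q\cdot\delta_1\big).$$

Thus $\delta_0=\chi N+O(e^{-c/v})$. Substituting in the definition of $\chi$ gives

$$\chi\Big(1+(1-\tau)\frac{1+z^4}2\Big)=1+o(1).$$

For large $t$, it follows that $\chi\ge1/(3+z^4)\ge v^2/4$. The $v$-coordinate of $\delta_0$ is then at least $v^3/4-O(e^{-c/v})$, which is positive. So $v$ is eventually increasing, which contradicts $v\to0$. ∎

## 3 Discussion

We first compare these results with the usual remedies for degeneracy, then with earlier work on gradient methods.

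Degeneracy is usually prevented by constraints (Hathaway 1985) or penalties (Ciuperca et al. 2003; see Chen 2017 for a review). Gradient implementations do likewise: Gepperth and Pfülb (2021), for instance, clip the precisions. The constraint $\sigma_{kj}^2\ge h$ gives $\log f_i\le\frac d2\log(1/h)$. Theorem 1 shows that a randomized stochastic gradient with steps of order $h$ satisfies the same bound on average, up to an additive constant. Choosing the step therefore acts as a regularization, even when the variances are left free.

This does not make gradient methods safe. Restarting on overflow works for EM because its collapse is so fast. In Theorem 4, a polynomially decreasing step gives a variance that decreases only polynomially. A small constant step never gives an overflow, yet the run stays attached to one observation. If the step is small enough, its likelihood exceeds that of any given local maximum. A user who keeps the best of several runs should thus compare each fitted variance with the step per observation.

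The instability of gradient methods at curvature above $2/\eta$ is classical. Its role in selecting solutions was studied by Wu et al. (2018) and Cohen et al. (2021). Chemnitz and Engel (2024) use a Lyapunov exponent to decide which regular global minima can be limits of stochastic gradient descent. The oscillation behind Theorem 4 is an instance of the self-stabilization described by Damian et al. (2023). Here its damping comes from the other components, through $q>0$. The proof of Theorem 3 follows the strategy of Panageas and Piliouras (2017) and Lee et al. (2019): confine the exceptional runs to a thin set, then pull this set back. For the pull-back with large steps, see also Crăciun and Ghoshdastidar (2024).

Those non-convergence theorems concern critical points near which the objective is smooth. A degenerate solution is not such a point, since the likelihood and the curvature are unbounded around it. Theorems 1 and 2 differ further in that they assume no convergence and no localization.

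Several questions remain. Theorems 1 and 2 allow rare excursions to arbitrarily high likelihood. For the exact gradient with a constant step, Theorem 3 excludes convergence to degeneracy, but we have not excluded every other way for $\ell$ to tend to infinity. We have not extended Theorem 2 to $d>1$. Gradient and Newton iterations also depend on the parametrization, and our results concern the ones stated. Line searches, Adam, natural gradients and modified Newton methods call for a separate study.

## Appendix

We prove the three lemmas used above.

**Lemma 1** *Let $\gamma$ take values in $[0,2]$, with density at most $M$. For real numbers $r\ne0$ and $U$, put $Z=\log^+\big(\max(|r|,|U|)/|r-\gamma U|\big)$. Then $P(Z>z)\le8Me^{-z}$ for $z\ge0$, and $EZ\le1+\log8M$.*

*If each term of a nonnegative adapted sequence $(Z_t)$ satisfies this tail bound conditionally on the past, then $\limsup_TT^{-1}\sum_{t<T}Z_t\le1+\log8M$ almost surely.*

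**Proof** Since $M\ge1/2$, the tail bound is trivial for $z\le\log2$. If $|U|\le|r|/4$, then $Z\le\log2$. Otherwise $\max(|r|,|U|)\le4|U|$, and $Z>z$ implies $|\gamma-r/U|<4e^{-z}$. This event has probability at most $8Me^{-z}$.

Integrating $\min(1,8Me^{-z})$ gives the bound on the mean. The conditional second moments are uniformly bounded, so the last assertion follows from the strong law for martingale differences. ∎

**Lemma 2** *Suppose that $0\le\omega_{ti}\le\eta_+$. For every $N$ there is $C$ such that the following holds for any two runs of (3) started in $\{|\theta|\le N\}$ and any $t\ge1$. On the segment $[\theta_t,\theta_t']$:*

- *the residuals and the $\sigma_{kj}^{-2}$ are bounded by $e^{Ct^2}$;*
- *these functions, the $\log\tau_{ik}$ and the one-step map (3) are $e^{Ct^2}$-Lipschitz.*

**Proof** By (5), $s_{kj}$ decreases by at most $n\eta_+$ per step, so $s_{kj}\ge-Ct$. By (4), $1+|\beta_{t+1}|\le e^{C(t+1)}(1+|\beta_t|)$, so $|\beta_t|\le e^{Ct^2}$.

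These two bounds define a convex set containing both iterates. On this set, the first two derivatives of $\log f_{ik}$ are bounded by a polynomial in $|\beta|$ and the $1/\sigma_{kj}$. The conclusion follows, with a larger $C$, from $\log\tau_{ik}=\log f_{ik}-\log f_i$ and the identities

$$\nabla\log f_i=\sum_k\tau_{ik}\nabla\log f_{ik},$$

$$\nabla^2\log f_i=\sum_k\tau_{ik}\big(\nabla^2\log f_{ik}+\nabla\log f_{ik}\,(\nabla\log\tau_{ik})^\top\big).\qquad∎$$

**Lemma 3** *For any fixed weights, the preimage of a null set under $F(\theta)=\theta+\sum_i\omega_i\nabla\log f_i(\theta)$ is null.*

**Proof** The map $F$ is real analytic on the whole parameter space. As $a_1\to+\infty$ with the other coordinates fixed, the Hessian of $\log f_i$ tends to that of the log-density of component 1 alone. This limit tends to zero as all the $s_{1j}$ tend to $+\infty$. So $DF$ is close to the identity at some point.

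The analytic function $\det DF$ is therefore not identically zero, and its zero set is null. The complement of this set is a countable union of open sets on which $F$ is a diffeomorphism. In each of them, the preimage of a null set is null. ∎
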